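\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\T}{^{\mathsf T}}

\title{CSS LDPC Codes of Arbitrarily Large Girth:\\
Exact Bounds, Distance, and Erasure Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Classical regular low-density parity-check codes of fixed degrees can have arbitrarily large Tanner girth.
We determine how much girth is compatible with the CSS commutation condition.
For column weight $J\ge3$ and even row weight $L\ge2J$, the maximum girth of a $(J,L)$-regular CSS code is exactly twice the maximum girth of a $J$-regular graph on $L$ vertices.
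For full $J\times L$ arrays of permutation matrices, the same formula holds with $J$-edge-colorable graphs.
If the graph has girth at least five and satisfies an edge-cut condition, the codes built from it also have distance at least $n^\alpha$, for an exponent $\alpha>0$ that we do not estimate.
For example, there are $(3,12)$-regular codes with rate at least $1/2$, optimal girth $10$, and polynomial distance.
For fixed $J\ge3$, fixed $\varepsilon>0$, and all large even $L$, we obtain arrays that correct erasures up to $1-\varepsilon$ times the classical density-evolution threshold, using peeling followed by elimination on small components.
Finally, the girth of any CSS LDPC code can be raised above any fixed value at constant overhead, with no loss of dimension or distance.
Hence asymptotically good CSS LDPC codes of arbitrarily large girth exist; these last codes are irregular.
\end{abstract}

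\section{Introduction: the girth of a CSS code}
The classical theory of low-density parity-check (LDPC) codes relies on Tanner graphs without short cycles.
For any fixed column weight $J$ and row weight $L$, such graphs exist with arbitrarily large girth~\cite{Gallager1963}, and on them iterative decoding is described by density evolution~\cite{RichardsonUrbanke2008}.
A Calderbank--Shor--Steane (CSS) code needs two check matrices with $H_XH_Z\T=0$~\cite{CalderbankShor1996,Steane1996}.
Its girth is the smaller of the girths of their two Tanner graphs.
Random sampling no longer avoids short cycles in this setting.
Kasai~\cite{KasaiUniform2026} proved that, for $J\ge3$ and even $L>2J$, a uniformly random commuting pair of $J\times L$ permutation arrays has almost all of its columns repeated.
Such a pair has girth four and distance two with high probability.
How large can the girth of a commuting pair be, and is large girth compatible with large distance?

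Theorem~\ref{thm:girth} answers the first question for $J\ge3$ and even $L\ge2J$.
The maximum girth of a $(J,L)$-regular CSS code is twice the maximum girth of a $J$-regular graph on $L$ vertices.
For permutation arrays, the maximum is taken over graphs with a proper $J$-edge-coloring.
The girth problem for these quantum codes is therefore the cage problem of graph theory~\cite{ExooJajcay}.
For $J=3$, the theorem gives the following maximum girths.
\[
\begin{array}{l|cccccc}
\text{row weight }L&8&10&12&14&24&30\\\hline
\text{all regular CSS codes}&8&10&10&12&14&16\\
\text{permutation arrays}&8&8&10&12&14&16
\end{array}
\]

Three further theorems concern distance and decoding.
Theorem~\ref{thm:distance} shows that our regular codes have distance polynomial in the block length whenever the underlying graph has girth at least five and no small nontrivial edge cut.
This covers the last four columns of the table.
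It also covers any fixed $J\ge3$ and any target girth once the even row weight $L$ is large enough.
Theorem~\ref{thm:erasure} uses girth and distance together.
For large even $L$, some of these codes correct erasures almost up to the density-evolution threshold of the classical $(J,L)$ ensemble.
Theorem~\ref{thm:good} drops regularity and obtains linear distance.
It raises the girth of an arbitrary CSS LDPC code at constant overhead, and it applies to the asymptotically good codes of~\cite{PanteleevKalachev2022,LeverrierZemor2022}.

Large girth has been a central design goal for regular CSS codes.
Full arrays of circulants, as in~\cite{HagiwaraImai2007}, have girth at most twelve even without commutation~\cite{Fossorier2004}.
For column weight two, explicit constructions reach girths twelve and sixteen~\cite{KomotoKasai2025,KasaiGirth16}, and the girth is at most $2L$~\cite[Prop.~1]{Nourozi2026}.
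Column weight two is also the setting of hyperbolic surface codes~\cite{Zemor2009}.
For column weight three, girth eight has been reached with affine permutations~\cite{KasaiOrthogonality2026,Nourozi2026}, affine cosets~\cite{OkadaKasaiAffine2026}, and pair partitions~\cite{OkadaKasaiPP2026,LeeEtAl2026}.
We know of no earlier regular construction with $J\ge3$ and girth above eight.
The upper bound in Theorem~\ref{thm:girth} is elementary, and for circulant pair-partition codes it is the pairing-graph bound of Lee et al.~\cite[Prop.~2]{LeeEtAl2026}.
Our contribution is that it is attained.
The same work uses classical density evolution as a heuristic for choosing degrees~\cite[Sec.~V]{LeeEtAl2026}.
Theorem~\ref{thm:erasure} justifies that heuristic for erasures in the high-rate limit.

The proofs build on several earlier ideas.
Guemard~\cite{Guemard2024} described lifts of a CSS code as coverings of a two-dimensional complex.
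We choose a negatively curved square complex and obtain its finite coverings from theorems of Agol~\cite{Agol2013} and Haglund--Wise~\cite{HaglundWise2008}.
The passage from congruence coverings and exponential growth to polynomial distance follows the strategy of Guth and Lubotzky~\cite{GuthLubotzky2014}.
Here the growth comes from a combinatorial inequality between error weight and syndrome weight.
Theorem~\ref{thm:good} replaces each check by an auxiliary graph, as in coning~\cite{Hastings2021} and gauging~\cite{WilliamsonYoder2024}.
Those constructions need generators of the cycle space with small congestion~\cite{FreedmanHastings2021,YuanEtAl2026}.
We construct generators whose own Tanner graph has large girth.

All of these results are asymptotic.
We do not estimate the block length at which the maximum girth is first attained, or the exponent of the polynomial distance.
We do not prove linear distance for the regular codes.

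Section~\ref{sec:model} defines the codes, proves the upper bound on girth, and introduces the square complexes.
Section~\ref{sec:lemmas} gives the lower bounds on girth and distance.
Section~\ref{sec:main} derives the four theorems.
Appendix~\ref{app:quotients} constructs the complexes and their finite quotients.
Appendix~\ref{app:graph} constructs the auxiliary graph, and Appendix~\ref{app:peeling} analyzes peeling.

\section{Regular pairs, pairing graphs, and square complexes}
\label{sec:model}
Commutation defines a graph on the support of each check, and the cycles of this graph bound the girth from above.
The square complexes introduced below are designed to have no shorter cycles.

\subsection{Regular pairs and permutation arrays}
Check matrices are binary, and we identify a binary vector with its support.
Rows are called checks and columns are called qubits.
A \emph{CSS pair} consists of two matrices $H_X,H_Z$ with $n$ columns and $H_XH_Z\T=0$ over $\mathbb F_2$.
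It encodes $k=n-\operatorname{rank}H_X-\operatorname{rank}H_Z$ qubits.
For $k>0$, its distance is $d=\min(d_X,d_Z)$, where
\[
 d_X=\min_{y\in\ker H_Z\setminus\row H_X}\wt(y),\qquad
 d_Z=\min_{y\in\ker H_X\setminus\row H_Z}\wt(y).
\]
The Tanner graph of a matrix joins each row to the columns in its support.
The \emph{girth} of the pair is the length of a shortest cycle in either of its two Tanner graphs.

The pair is \emph{$(J,L)$-regular} if both matrices have all column weights equal to $J$ and all row weights equal to $L$.
Its rate is then at least $1-2J/L$.
Following~\cite{KasaiUniform2026}, let $\mathcal G_P(J,L)$ be the set of CSS pairs in which both matrices are $J\times L$ arrays of $P\times P$ permutation matrices.
We assume $J\ge3$ throughout.

\subsection{Pairing graphs and the upper bound}
For even $L\ge2J$, let $\gamma(J,L)$ be the maximum girth of a $J$-regular graph on $L$ vertices.
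Let $\gamma_{\mathrm c}(J,L)$ be the same maximum over $J$-edge-colorable graphs, that is, unions of $J$ disjoint perfect matchings.
Bipartite graphs show that $\gamma(J,L)\ge\gamma_{\mathrm c}(J,L)\ge4$.

\begin{lemma}[An upper bound on the girth]
\label{lem:upper}
Let $L\ge2J$ be even.
A $(J,L)$-regular CSS pair has girth at most $2\gamma(J,L)$.
A pair in $\mathcal G_P(J,L)$ has girth at most $2\gamma_{\mathrm c}(J,L)$.
\end{lemma}
\begin{proof}
Fix an $X$-check $x$.
Each $Z$-check meets $x$ in an even number of qubits; split these into pairs.
Together, the pairs form a $J$-regular loopless multigraph on the $L$ qubits of $x$.
Edges that share a vertex come from different $Z$-checks.
A cycle of length $r\ge2$ in this multigraph therefore gives a closed nonbacktracking walk of length $2r$ in the Tanner graph of $H_Z$.
Such a walk contains a cycle.
For a permutation array, coloring each edge by the block row of its $Z$-check gives a proper $J$-edge-coloring.
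\end{proof}

The distance bound needs one more property.
Call a $J$-regular graph \emph{well connected} if it has girth at least five and every edge cut with at least three vertices on each side has at least $2J-1$ edges.

\subsection{Square complexes with prescribed links}
The \emph{link} of a vertex $v$ in a square complex is the graph with one vertex for each edge at $v$ and one edge for each square corner at $v$.
Let $Y$ be a $J$-regular graph on $L$ vertices with girth at least five.
Then $L\ge J^2+1>2J$.
A \emph{$Y$-complex} is a connected, simply connected square complex $K$ with three types of vertices: qubits, $X$-checks, and $Z$-checks.
We require that
\begin{itemize}
\item the corners of each square are, in cyclic order, an $X$-check, a qubit, a $Z$-check, and a qubit;
\item the link of each qubit is $K_{J,J}$, and the link of each check is isomorphic to $Y$.
\end{itemize}
Thus each check is adjacent to $L$ qubits, and each qubit is adjacent to $J$ checks of each type.
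We write $\widetilde H_X,\widetilde H_Z$ for the two incidence matrices and apply them to finitely supported vectors.
Every path $x,q,z$ from an $X$-check to a $Z$-check lies in exactly one square.
The squares therefore pair up the common neighbors of $x$ and $z$, so the two matrices commute in the CSS sense.
The definition is symmetric in $X$ and $Z$.

All links have girth at least four, so $K$ is a CAT(0) square complex~\cite[Ch.~II.5]{BridsonHaefliger1999}.
In particular, its edges form a simple graph, in which we measure distances.
We use two standard properties of such complexes~\cite{Sageev1995,Chepoi2000}.
\begin{itemize}
\item[(K1)] The midlines of the squares, joined at edge midpoints, form trees called \emph{hyperplanes}.
The two midlines of a square lie in different hyperplanes.
So do the midpoints of any two edges with a common endpoint.
\item[(K2)] Fix a base vertex, and define the \emph{height} of a vertex as its distance from the base.
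The corners of each square have heights $h,h+1,h+2,h+1$ in cyclic order, for some $h$.
Any two lower neighbors of a vertex lie in a common square with it.
\end{itemize}

\section{Lower bounds on girth and distance}
\label{sec:lemmas}
Lemmas~\ref{lem:cycles} and~\ref{lem:syndrome} describe cycles and errors in a $Y$-complex.
Lemmas~\ref{lem:quotients} and~\ref{lem:parameters} pass to finite codes.
The last two subsections treat irregular codes and erasure decoding.

\subsection{Cycles and syndromes in the simply connected complex}

\begin{lemma}[Cycles in a $Y$-complex]
\label{lem:cycles}
If $Y$ has girth $\gamma\ge5$, then every cycle in the Tanner graph of $\widetilde H_X$ or $\widetilde H_Z$ has length at least $2\gamma$.
\end{lemma}
\begin{proof}
Let $C$ be a cycle through qubits and $Z$-checks.
Since $K$ is simply connected, $C$ is the boundary modulo two of a nonempty finite set $\Sigma$ of squares.
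Choose an $X$-check $x$ that is a corner of one of these squares.
No edge at $x$ belongs to $C$, so each such edge lies in an even number of squares of $\Sigma$.
The squares of $\Sigma$ at $x$ thus form a nonempty subgraph of the link with all degrees even.
This subgraph contains a cycle.
Hence at least $\gamma$ edges at $x$ lie in squares of $\Sigma$.

By (K1), their midpoints lie on $\gamma$ different hyperplanes.
In each of these trees, the midlines of squares of $\Sigma$ form a finite forest with at least one edge, and hence with at least two leaves.
A leaf is the midpoint of an edge lying in exactly one square of $\Sigma$, and this edge belongs to $C$.
Each edge has its midpoint on only one hyperplane, so $C$ has at least $2\gamma$ edges.
\end{proof}

\begin{lemma}[Error weight and syndrome weight]
\label{lem:syndrome}
Let $Y$ be well connected, and let $y$ be a finite set of qubits of a $Y$-complex.
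Adding finitely many rows of $\widetilde H_X$ to $y$ gives a vector $y'$ with
\begin{equation}
 \wt(y')\le L\,\wt(\widetilde H_Zy).
 \label{eq:syndrome}
\end{equation}
The same holds with $X$ and $Z$ exchanged.
\end{lemma}
\begin{proof}
We begin with a property of $Y$.
Let $R$ consist of one vertex or two adjacent vertices, and split the other vertices into nonempty sets $S,S'$.
Let $b$ count the edges between $S$ and $S'$.
Let $a$ and $a'$ count the edges from $S$ and from $S'$ to $R$.
We claim that
\begin{equation}
 b>\min(a,a').
 \label{eq:cut}
\end{equation}
If $|S|\le2$, then $S\cup R$ has at most four vertices and induces a forest.
Each component of $S$ therefore sends at most one edge to $R$ and at least $J-1\ge2$ edges to $S'$.
This gives $b>a$, and the case $|S'|\le2$ is symmetric.
Otherwise both $a+b$ and $a'+b$ are at least $2J-1$.
Since $a+a'\le2J-2$, we have $\min(a,a')\le J-1$ and hence $b\ge J$.
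This proves~\eqref{eq:cut}.

Choose a qubit as the base vertex in (K2).
Any two lower neighbors of a vertex are adjacent in its link.
A qubit therefore has at most one lower $X$-check and at most one lower $Z$-check.
Since $Y$ has no triangles, the lower neighbors of a check $c$ form a set $R_c$ of one vertex or two adjacent vertices of its link.

For an $X$-check $x$, let $U_x$ be the set of its higher neighbors and put $S_x=y\cap U_x$.
The sets $U_x$ are disjoint.
In the link of $x$, let $a_x$ count the edges from $S_x$ to $R_x$, and let $b_x$ count the edges from $S_x$ to $U_x\setminus S_x$.
Adding the row $x$ to $y$ replaces $S_x$ by $U_x\setminus S_x$.
It changes another set $S_{x'}$ only if $x'$ is lower than $x$.
Process the $X$-checks in decreasing order of height, and add the row $x$ whenever $S_x\ne\emptyset$ and $b_x\le a_x$.
Only finitely many rows are added, and the syndrome does not change.
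By~\eqref{eq:cut}, the resulting vector $y'$ satisfies
\begin{equation}
 S_x=\emptyset\quad\text{or}\quad b_x>a_x\qquad\text{for every }x.
 \label{eq:normal}
\end{equation}
From now on, $S_x,a_x,b_x$ refer to $y'$.
Let $u$ be the number of qubits of $y'$ with no lower $X$-check.

Call a $Z$-check $z$ \emph{odd} if $|R_z\cap y'|$ is odd.
We exhibit two kinds of odd checks.
First, suppose that $q\in y'$ has no lower $X$-check.
It has at least $J-1$ higher $Z$-checks $z$, and each satisfies $R_z=\{q\}$.
Indeed, a second lower neighbor of $z$ would give a square whose lowest corner is an $X$-check below $q$.
Second, take a link edge $\{q,q'\}$ counted by $b_x$.
The corresponding square $x,q,z,q'$ has lowest corner $x$, so $R_z=\{q,q'\}$ and $z$ is odd.
Here $z$ determines the square.
All of these checks are thus distinct, and there are at least $(J-1)u+\sum_xb_x$ odd checks.

An odd check is violated unless it is the lower $Z$-check of some qubit of $y'$.
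If $q\in S_x$ has a lower $Z$-check $z$, then the lowest corner of the square through $x,q,z$ lies in $R_x$.
That square is an edge counted by $a_x$.
Hence at most $u+\sum_xa_x$ qubits of $y'$ have a lower $Z$-check.
Using~\eqref{eq:normal}, we obtain
\[
 \wt(\widetilde H_Zy')\ge(J-2)u+\sum_x(b_x-a_x)
 \ge u+\#\{x:S_x\ne\emptyset\}\ge\frac{\wt(y')}{L}.\qedhere
\]
\end{proof}

\subsection{Finite quotients}
Let $\Gamma'$ be a group of type-preserving automorphisms of $K$ with finitely many vertex orbits.
Say that $K/\Gamma'$ has \emph{displacement at least $\rho$} if every nonidentity element of $\Gamma'$ moves every vertex a distance of at least $\rho$.
For $\rho>4$, the quotient graph is simple and has the same degrees as $K$.
The squares again pair up the common neighbors of an $X$-check and a $Z$-check.
The incidence matrices of the quotient thus form a $(J,L)$-regular CSS pair.

\begin{lemma}[Quotients with logarithmic displacement]
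\label{lem:quotients}
Let $Y$ be a $J$-regular graph on $L$ vertices with girth at least five.
There are a $Y$-complex $K$, a constant $c>0$, and a sequence of finite quotients of $K$ with $n_m$ qubits and displacement at least $\rho_m$, where
\[
 \rho_m\longrightarrow\infty,\qquad\rho_m\ge c\log n_m.
\]
If $Y$ is $J$-edge-colorable, the resulting pairs can be taken in $\mathcal G_P(J,L)$, with $P=n_m/L$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quotients}.
\end{proof}

\begin{lemma}[Girth and distance of a quotient]
\label{lem:parameters}
Let $Y$ have girth $\gamma\ge5$, and take a finite quotient of a $Y$-complex with displacement at least $\rho\ge2\gamma$.
Its CSS pair has girth at least $2\gamma$.
If $Y$ is well connected, then
\begin{equation}
 d\ge\Bigl(1+\frac1{JL}\Bigr)^{\lfloor\rho/4\rfloor}.
 \label{eq:growth}
\end{equation}
\end{lemma}
\begin{proof}
A Tanner cycle of length below $\rho$ lifts to a path in $K$ whose endpoints lie in the same orbit at distance below $\rho$.
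The lift is therefore a cycle, and Lemma~\ref{lem:cycles} gives the girth bound.

Let $y\in\ker H_Z\setminus\row H_X$ have minimum weight, and fix $q\in y$.
Let $y_r$ be the part of $y$ within distance $r$ of $q$ in the quotient.
If $2(r+1)<\rho$, the projection from $K$ is injective on the ball of radius $r+1$ about a lift of $q$.
Thus $y_r$ lifts to a set with the same syndrome weight.
Apply Lemma~\ref{lem:syndrome} and project back.
This shows that $y_r$ is equivalent modulo $\row H_X$ to a vector of weight at most $L\wt(H_Zy_r)$.
Since $y$ has minimum weight, $\wt(y_r)\le L\wt(H_Zy_r)$.

Because $H_Zy=0$, every check violated by $y_r$ contains a qubit of $y_{r+2}\setminus y_r$.
Consequently,
\[
 \wt(y_r)\le JL\bigl(\wt(y_{r+2})-\wt(y_r)\bigr).
\]
Start from $\wt(y_0)=1$ and use this inequality for $r=0,2,\ldots,2\lfloor\rho/4\rfloor-2$.
This gives~\eqref{eq:growth} for $d_X$, and the argument for $d_Z$ is symmetric.
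\end{proof}

\subsection{Removing short cycles from an arbitrary CSS pair}
We next remove the short cycles of $H_X$ without creating short cycles in $H_Z$.
Each $X$-check will be replaced by a copy of one fixed graph.
For a vertex set $A$ of a graph, write $\partial A$ for the set of edges leaving $A$.

\begin{lemma}[An auxiliary graph]
\label{lem:graph}
For all integers $g\ge4$ and $w\ge2$, there are a finite graph $G=(V,E)$ and a binary matrix $\Phi$ with column set $E$ satisfying the following conditions.
\begin{enumerate}
\item[(a)] The graph has girth at least $g$, and $|\partial A|\ge|A|$ whenever $|A|\le|V|/2$.
\item[(b)] It has $w$ vertices, called \emph{ports}, at pairwise distance at least $g$.
Each two ports are joined by $w$ designated paths, and all designated paths are edge-disjoint.
Let $F\subseteq E$ be their union.
\item[(c)] The rows of $\Phi$ span the cycle space of $G$.
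\item[(d)] The matrix obtained by appending the row $F$ to $\Phi$ has Tanner girth at least $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{lemma}[Raising the girth on one side]
\label{lem:oneside}
For all $g\ge4$ and $w\ge2$, there is a constant $C$ with the following property.
From a CSS pair with parameters $[[n,k,d]]$ and row and column weights at most $w$, one can construct a pair $(H_X',H_Z')$ of length at most $Cn$, dimension $k$, distance at least $d$, and weights at most $C$.
The Tanner graph of $H_X'$ has girth at least $g$.
Every Tanner cycle of $H_Z'$ shorter than $g$ is a Tanner cycle of $H_Z$.
\end{lemma}
\begin{proof}
For each nonzero $X$-check $x$, take a copy $G_x$ of the graph in Lemma~\ref{lem:graph}, and assign the qubits of $x$ to distinct ports.
Add one qubit for each edge of each copy.
There is one new $X$-check for each vertex of $G_x$.
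It contains the incident edges and the old qubit assigned to that vertex, if there is one.
The old $X$-checks are discarded.

The new $Z$-checks are the rows of $\Phi$ in each copy, together with an extension of each old $Z$-check $z$.
To extend $z$, split its intersection with each $x$ into pairs, and add a designated path of $G_x$ between the two ports of each pair.
Two qubits share at most $w$ old $Z$-checks, so we can use every path at most once.
Cycles meet each vertex check evenly, and the endpoints of the paths cancel against the old qubits.
The new matrices thus form a CSS pair.
There are at most $wn$ copies, which gives the bounds on length and weights.

Write vectors as $(y,\eta)$, with $y$ on the old qubits.
If $(y,\eta)\in\ker H_Z'$, then by (c) the restriction of $\eta$ to $G_x$ is a cut $\partial A_x$, where we may take $|A_x|\le|V|/2$.
Adding the vertex checks of all the sets $A_x$ gives a vector $(y',0)$.
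By (a), $\wt(y')\le\wt(y)+\wt(\eta)$.
The vector $(y',0)$ lies in $\ker H_Z'$ exactly when $y'\in\ker H_Z$.
Since $G$ is connected, it lies in $\row H_X'$ exactly when $y'\in\row H_X$.
Hence $k$ and $d_X$ are unchanged.
A nontrivial logical $Z$-operator $(y,\eta)$ commutes with each $(x,0)$ and anticommutes with some logical $X$-operator $(y',0)$.
Its part $y$ is then a nontrivial logical $Z$-operator of the old code, so $d_Z$ does not decrease.

A Tanner cycle of $H_X'$ either stays in one copy of $G$ or crosses a copy between two distinct ports.
It has length at least $g$ by (a) and (b).
Now consider a Tanner cycle of $H_Z'$ that uses a new qubit.
Only qubits of $F$ belong to old $Z$-checks, and each belongs to at most one.
The cycle therefore lies in one copy of the Tanner graph of $\Phi$, or crosses such a copy between two distinct qubits of $F$.
In the second case, the crossing has length at least $g-2$ by (d).
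In both cases, the cycle has length at least $g$.
\end{proof}

\subsection{Comparison with classical density evolution}
Suppose that each qubit is erased independently with probability $p$.
The \emph{peeling decoder} for a matrix repeatedly finds a check with exactly one unresolved erased qubit and reads the error on that qubit from the syndrome.
Call two remaining qubits adjacent if they share a check of that matrix.
This defines the \emph{residual components}.
The density-evolution threshold of the classical $(J,L)$ ensemble is~\cite[Ch.~3]{RichardsonUrbanke2008}
\begin{equation}
 p_{\mathrm{BP}}(J,L)=\inf_{0<x\le1}\frac{x}{(1-(1-x)^{L-1})^{J-1}}.
 \label{eq:bp}
\end{equation}
Substituting $x=y/L$ shows that
\begin{equation}
 \limsup_{L\to\infty}L\,p_{\mathrm{BP}}(J,L)\le\lambda_J:=\inf_{y>0}\frac{y}{(1-e^{-y})^{J-1}}.
 \label{eq:lambda}
\end{equation}
By Lemma~\ref{lem:upper}, a regular CSS pair is tree-like for only a bounded number of iterations, however long the code is.
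The next lemma shows that a bounded number suffices.

\begin{lemma}[Residual components at bounded girth]
\label{lem:peeling}
Fix $J\ge3$ and $\lambda_J/2\le\lambda<\lambda_J$.
There is an integer $t$ such that the following holds for all sufficiently large $L$.
Take a matrix with $n$ columns, column weight $J$, row weight $L$, and Tanner girth above $4t$, and let $p\le\lambda/L$.
With probability at least $1-2/n$, every residual component has fewer than $(JL)^{2t}\lceil2\log_2n\rceil$ qubits.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:peeling}.
\end{proof}

\section{Main theorems: maximum girth, distance, and decoding}
\label{sec:main}
We first show that both bounds of Lemma~\ref{lem:upper} are attained.

\begin{theorem}[The maximum girth of regular CSS codes]
\label{thm:girth}
Fix $J\ge3$ and an even integer $L\ge2J$.
The maximum girth of a $(J,L)$-regular CSS pair, over all block lengths, is $2\gamma(J,L)$.
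The maximum girth of a pair in $\mathcal G_P(J,L)$, over all $P$, is $2\gamma_{\mathrm c}(J,L)$.
\end{theorem}
\begin{proof}
If the relevant extremal graph has girth at least five, apply Lemmas~\ref{lem:quotients} and~\ref{lem:parameters} to it.
It remains to find a permutation array of girth at least eight for every even $L\ge2J$.
We use the block pattern of~\cite{HagiwaraImai2007,KasaiOrthogonality2026} with tensor-product blocks.

Put $h=L/2$.
Take an $h$-regular bipartite graph of girth at least eight, and write its biadjacency matrix as a sum $A=\sum_{a\in\mathbb Z_h}A_a$ of permutation matrices.
Set $F_a=A_a\otimes I$ and $G_a=I\otimes A_a$.
For $0\le i,j<J$ and $u,v\in\mathbb Z_h$, define
\[
 H_X=\bigl((F_{u-i})_{i,u}\mid(G_{v-i})_{i,v}\bigr),\qquad
 H_Z=\bigl((G_{j-u}\T)_{j,u}\mid(F_{j-v}\T)_{j,v}\bigr).
\]
In block $(i,j)$ of $H_XH_Z\T$, the term indexed by $u$ cancels the term indexed by $v=i+j-u$.

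Forgetting the indices $i,u,v$ maps a Tanner cycle of $H_X$ to a closed nonbacktracking walk for $(A\otimes I\mid I\otimes A)$.
Each passage through a qubit changes exactly one of the two coordinates of the row.
A closed walk cannot change a coordinate exactly once.
If its length is at most six, all passages therefore change the same coordinate, contradicting the girth of $A$.
The same argument applies to $H_Z$.
\end{proof}

\begin{theorem}[Regular codes with large girth and polynomial distance]
\label{thm:distance}
Let $J\ge3$, and let $Y$ be a well-connected $J$-regular graph on $L$ vertices with girth $\gamma$.
There are $\alpha>0$ and an infinite family of $(J,L)$-regular CSS pairs with
\[
 \text{girth}\ge2\gamma,\qquad k\ge(1-2J/L)n,\qquad d\ge n^\alpha.
\]
If $Y$ is $J$-edge-colorable, the pairs can be taken in $\mathcal G_P(J,L)$.
In particular, such families of permutation arrays exist
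\begin{enumerate}
\item[(i)] with girth at least $g$, for any fixed $J\ge3$ and $g$ and all sufficiently large even $L$;
\item[(ii)] with the maximum possible girths $10,12,14,16$, for $J=3$ and $L=12,14,24,30$, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
Substituting $\rho_m\ge c\log n_m$ from Lemma~\ref{lem:quotients} into~\eqref{eq:growth} proves the general statement.
The family is infinite because the distances tend to infinity.

For the special cases, suppose that a set of $s$ vertices, with $3\le s\le L/2$, has at most $2J-2$ outgoing edges.
A set inducing a forest has at least $(J-2)s+2\ge2J-1$ outgoing edges.
The set therefore contains a cycle, so $s\ge\gamma$.

For (i), take a uniformly random $J$-regular graph on an even number $L\to\infty$ of vertices.
With probability tending to one, it is $J$-edge-colorable~\cite{RobinsonWormald1994} and has edge expansion at least a constant $h_J>0$~\cite{Bollobas1988}.
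With probability bounded away from zero, its girth is at least $\max(5,g,2J/h_J)$~\cite{Wormald1999}.
A graph with all three properties is well connected, since $h_Js\ge2J$ for $s\ge\gamma$.

For (ii) with $L=12$, take the cycle $0,1,\ldots,11$ with the chords
\[
 \{0,4\},\ \{1,8\},\ \{2,6\},\ \{3,10\},\ \{5,9\},\ \{7,11\}.
\]
For the other values of $L$, take the Heawood, McGee, and Tutte--Coxeter graphs~\cite{ExooJajcay}.
These four cubic graphs are Hamiltonian and hence $3$-edge-colorable.
Their girths are $5,6,7,8$, and the Moore bound shows that these are maximal.
A set as above would induce average degree at least $3-4/s$.
The Moore bound remains valid for the average degree~\cite{AlonHooryLinial2002}, and in all four cases it exceeds $s$ for every $\gamma\le s\le L/2$.
The four graphs are therefore well connected.
\end{proof}

The two remaining columns of the introductory table follow from Theorem~\ref{thm:girth}.
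The Petersen graph is the only cubic graph of girth at least five on at most ten vertices, and it is not $3$-edge-colorable.

\begin{theorem}[Erasure decoding near the classical threshold]
\label{thm:erasure}
Fix $J\ge3$ and $0<\varepsilon<1$.
For every sufficiently large even $L$, there is an infinite family of pairs in $\mathcal G_P(J,L)$ with the following property.
On the quantum erasure channel with $p\le(1-\varepsilon)p_{\mathrm{BP}}(J,L)$, peeling followed by Gaussian elimination on components of $O(\log n)$ qubits has block error probability at most $4/n$.
\end{theorem}
\begin{proof}
Put $\lambda=(1-\varepsilon/2)\lambda_J$.
By~\eqref{eq:lambda}, $p\le\lambda/L$ for large $L$.
Take $t$ from Lemma~\ref{lem:peeling}, and take a family of girth above $4t$ from Theorem~\ref{thm:distance}(i).
Peel with $H_Z$ for the $X$-part of the error and with $H_X$ for the $Z$-part.
Except with probability $4/n$, all residual components have $O(\log n)$ qubits.

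On each component, choose any solution of the remaining syndrome equations.
Different components share no check.
The difference from the true error, restricted to one component, is thus a kernel vector of weight $O(\log n)$.
For the sufficiently long codes in the family, this weight is below $d\ge n^\alpha$, so the difference is a stabilizer.
\end{proof}

\begin{theorem}[Asymptotically good codes of arbitrarily large girth]
\label{thm:good}
For all integers $g\ge4$ and $w\ge2$, there is a constant $C$ with the following property.
Every $[[n,k,d]]$ CSS code with row and column weights at most $w$ can be converted into a CSS code with length at most $Cn$, dimension $k$, distance at least $d$, weights at most $C$, and girth at least $g$.
Consequently, for every $g$ there is a family of irregular CSS LDPC codes with girth at least $g$, $k=\Theta(n)$, and $d=\Theta(n)$, with constants depending on $g$.
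\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:oneside}, and then apply it to the result with $X$ and $Z$ exchanged.
The first application removes all $X$-cycles shorter than $g$.
The second removes all $Z$-cycles shorter than $g$ and creates no short $X$-cycle.
For the last statement, start from an asymptotically good family~\cite{PanteleevKalachev2022,LeverrierZemor2022}.
\end{proof}

The typical and extremal members of $\mathcal G_P(J,L)$ thus behave very differently.
For fixed $J\ge3$ and large even $L$, a typical pair has girth four and distance two~\cite{KasaiUniform2026}.
For infinitely many $P$, the same set contains pairs with large girth, polynomial distance, and an erasure threshold at least $1-\varepsilon$ times the classical one.

\appendix
\section{Construction of the complexes and their quotients}
\label{app:quotients}
This appendix proves Lemma~\ref{lem:quotients}.
We first construct a $Y$-complex $K$ and a word-hyperbolic group $\Gamma$ acting on it properly and cocompactly, preserving types.
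Let $\tau$ be the hyperbolic triangle with apex angle $2\pi/5$ and base angles $\pi/4$.
Two copies of $\tau$ glued along their bases form a rhombus with angles $2\pi/5$ and $\pi/2$.

\subsection{Edge-colorable graphs}
Suppose that $Y$ is the union of the perfect matchings $M_a$, $a\in\mathbb Z_J$.
Form a finite complex $K_0$ whose qubits are the vertices of $Y$ and whose checks are $x_i,z_j$, with $i,j\in\mathbb Z_J$.
Join every check to every qubit.
For all $i,j$ and each $\{q,q'\}\in M_{i+j}$, attach a square along $x_i,q,z_j,q'$.
This is a pair-partition array in the sense of~\cite{OkadaKasaiPP2026}.
The link of a qubit has one edge for each $(i,j)$, and the link of a check is $\bigcup_aM_a=Y$.
The universal cover $K$ of $K_0$ is therefore a $Y$-complex.
Let $\Gamma$ be its deck group.

Give each square the shape of the rhombus, with its right angles at the qubits.
Every cycle in a link then has length at least $2\pi$.
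By the link condition and the Cartan--Hadamard theorem, $K$ is CAT($-1$)~\cite[Chs.~II.4 and~II.5]{BridsonHaefliger1999}.
Hence $\Gamma$ is word-hyperbolic.

If $\Gamma'\le\Gamma$ has index $P$, then $K/\Gamma'$ is a $P$-sheeted covering of $K_0$.
Each edge of $K_0$ lifts to a perfect matching between two fibers.
The incidence matrices are therefore $J\times L$ arrays of permutation matrices.

\subsection{General regular graphs}
For a general $Y$, form the cone over $Y$, with one copy of $\tau$ above each edge.
Assign a group $\langle r_e\rangle$ of order two to each edge $e$ of $Y$.
Assign a dihedral group of order $2J$ to each vertex $q$ of $Y$, and identify the elements $r_e$, $e\ni q$, with its $J$ reflections.
Assign the trivial group to all other simplices.
This defines a simple complex of groups over a simply connected complex.

The link of the apex is $Y$, with edges of length $2\pi/5$.
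In the local development at $q$, the link is the Cayley graph of the dihedral group with respect to all its reflections.
This graph is $K_{J,J}$, with edges of length $\pi/2$.All local developments thus have curvature at most $-1$.
By~\cite[Thm.~II.12.28]{BridsonHaefliger1999}, the local groups then inject into their direct limit $W$, and $W$ acts on a CAT($-1$) complex $K$ with the cone as strict fundamental domain and with the prescribed stabilizers.

Sending every $r_e$ to $-1$ defines a homomorphism $W\to\{\pm1\}$.
The copies of the apex correspond to the elements of $W$; call them $X$-checks or $Z$-checks according to their sign.
Call the other vertices qubits.
Each copy of an edge of $Y$ lies in exactly two triangles, whose apexes have opposite signs.
Merging these two triangles into a square makes $K$ a $Y$-complex.
The kernel $\Gamma$ of the sign homomorphism preserves types and acts properly and cocompactly, so it is word-hyperbolic.

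\subsection{Congruence quotients}
We use the following consequence of~\cite[Thm.~1.1]{Agol2013} and~\cite{HaglundWise2008}.
\begin{quote}
A word-hyperbolic group that acts properly and cocompactly on a CAT(0) cube complex has a finite-index subgroup that embeds in $\mathrm{SL}_N(\mathbb Z)$ for some $N$.
\end{quote}
Inducing this representation and enlarging $N$, we may assume that $\Gamma\le\mathrm{GL}_N(\mathbb Z)$.
Let $\Gamma_m$ be the kernel of reduction modulo $m$.
Its index is at most $m^{N^2}$, so $K/\Gamma_m$ has $n_m=O(m^{N^2})$ qubits.

Suppose that a nonidentity element of $\Gamma_m$ moves some vertex a distance $r$.
Since $\Gamma_m$ is normal, we may take this vertex in a fixed finite set of orbit representatives for $\Gamma$.
By the \v Svarc--Milnor lemma~\cite[Prop.~I.8.19]{BridsonHaefliger1999}, the element is a product of $O(r+1)$ matrices from a fixed finite generating set.
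Its entries thus have absolute value at most $B^{r+1}$, for a constant $B>1$.
It is congruent to the identity modulo $m$ and different from it, so $m\le B^{r+1}+1$.
For large $m$, the displacement is therefore at least a positive constant times $\log m$.
This proves Lemma~\ref{lem:quotients}.\qed

\section{Probabilistic construction of the auxiliary graph}
\label{app:graph}
This appendix proves Lemma~\ref{lem:graph}.
We choose several random short cycles through every edge of a high-degree expander, rejecting choices that would create a short Tanner cycle.
Throughout, $g$ and $w$ are fixed, and the degree $\Delta$ tends to infinity.

\subsection{The graph and its random walks}
For infinitely many $\Delta$, there is a $\Delta$-regular graph $G$ with girth at least $g$, with $\Delta^{2g}\le N\le\Delta^{O(1)}$ vertices, and with all eigenvalues except the largest at most $2\sqrt\Delta$ in absolute value.
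For example, take the nonbipartite Ramanujan graph $X^{p,q}$ of~\cite{LPS1988}, with $\Delta=p+1$ and $p\equiv1\pmod4$.
Linnik's theorem supplies a prime $q\equiv1\pmod{4p^g}$ with $q\le p^{O(g)}$.
The eigenvalue bound gives $|\partial A|\ge(\Delta-2\sqrt\Delta)|A|/2$ for $|A|\le N/2$, which proves (a).
Balls of radius $g-1$ have at most $\Delta^g$ vertices, so the ports can be chosen greedily.

The eigenvalue bound also gives an integer $D\ge4$, independent of $\Delta$, such that
\begin{equation}
 \frac{\Delta^s}{2N}\le\#\{\text{walks of length $s$ from $u$ to $v$}\}\le\frac{2\Delta^s}{N}
 \qquad(s\ge D/2,\ u,v\in V).
 \label{eq:mixing}
\end{equation}
Define a random walk $\omega(u,v)$ of length $2D$ as follows.
Choose a uniform vertex $r$, and then choose independent uniform walks of length $D$ from $u$ to $r$ and from $r$ to $v$.
By~\eqref{eq:mixing}, each outcome has probability at most $4N\Delta^{-2D}$.
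If $i+j\le3D/2$, a specified choice of the first $i$ and last $j$ steps therefore has probability at most $8\Delta^{-i-j}$.
This is eight times its probability under independent simple random walks from $u$ and $v$.

Any two step positions leave a gap of at least $(2D-2)/3\ge D/2$ consecutive steps.
The comparison thus applies to every event involving at most two steps, and gives three estimates.
\begin{itemize}
\item[(W1)] A given step uses a given edge with probability at most $8/\Delta$.
\item[(W2)] Suppose that a symmetric relation relates each edge to at most $\kappa$ edges.
Two given distinct steps use related edges with probability at most $8\kappa/\Delta$.
\item[(W3)] Fix an edge $f$ and a list of pairs $(u,v)$ in which each vertex occurs at most $M$ times in each position.
Summed over the list, the probability that $\omega(u,v)$ uses $f$ is at most $32DM/\Delta$.
\end{itemize}
For (W3), the probability that a given step of a simple random walk uses $f$, summed over all starting vertices, is $2/\Delta$.

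By (W1), we can choose the designated paths successively inside walks $\omega(u,v)$ that avoid all previously chosen edges.
This proves (b), with $|F|\le2Dw^3$.

\subsection{Detecting vectors that are not cuts}
For an edge $e=uv$, let $c_e$ be the sum modulo two of $e$ and the edges of $\omega(u,v)$.
It is a random element of the cycle space.
Put $\theta=1/(4D+1)$, and for $\eta\in\mathbb F_2^E$ define
\[
 B(\eta)=\{e\in E:\Pr\{\langle\eta,c_e\rangle=1\}\ge\theta\}.
\]
The next proof is a form of Gromov's averaging over cones~\cite{Gromov2010}.

\begin{lemma}[Many edges detect a vector far from all cuts]
\label{lem:detect}
Every $\eta\in\mathbb F_2^E$ differs from a cut in at most $(32D+1)|B(\eta)|$ edges.
\end{lemma}
\begin{proof}
Write $B=B(\eta)$.
We first show that a closed walk of length at most $4D+1$ that avoids $B$ has even total $\eta$-weight.
Choose a uniform vertex $r$ and independent uniform walks $\pi_v$ of length $D$ from $r$ to all vertices $v$.
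For each edge $e=uv$, the sum $e+\pi_u+\pi_v$ has the law of $c_e$.
By a union bound, some outcome makes this sum orthogonal to $\eta$ for every edge of the closed walk.
Adding these relations cancels the walks $\pi_v$ and proves the assertion.

Apply (W3) to all $N^2$ pairs and sum over $f\in B$.
For some vertex $o$, we obtain
\[
 \sum_v\Pr\{\omega(o,v)\text{ meets }B\}\le32D|B|/\Delta.
\]
Let $U$ consist of the vertices joined to $o$ by a walk of length $2D$ avoiding $B$.
Then $|V\setminus U|\le32D|B|/\Delta$.
For $v\in U$, let $\varphi(v)$ be the parity of $\eta$ along one such walk, and put $\varphi(v)=0$ elsewhere.
The first assertion gives $\eta(uv)=\varphi(u)+\varphi(v)$ for every edge $uv\notin B$ with $u,v\in U$.
There are at most $|B|+32D|B|$ other edges.
\end{proof}

\subsection{Choosing the rows}
Start with the single row $F$, and perform $T=\lceil(\log\Delta)^2\rceil$ rounds.
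In each round, add one row for each edge $e=uv$.
Call two edges \emph{close} if they are equal or have distance below $g$ in the current Tanner graph.
Sample the new row as $c_e$, conditioned on the event that no two entries of the list formed by $e$ and the $2D$ steps of $\omega(u,v)$ are close.
Abort if a column weight exceeds $200DT$.

Before an abort, all row weights are $O(1)$ and all column weights are $O(T)$.
Each edge is therefore close to at most $(\log\Delta)^{O(1)}$ edges.
By (W1) and (W2), the conditioning event has probability at least $1-\theta/2$ for large $\Delta$, whatever the earlier choices.
A new Tanner cycle must join two qubits of the new row by a path in the previous Tanner graph.
It thus has length at least $g$, so (d) holds throughout.

Fix an edge $f$, and let $\xi$ count the added rows whose walk uses $f$.
The conditioning at most doubles probabilities.
By (W3) with $M=\Delta$, the conditional probabilities of the increments of $\xi$ have deterministic upper bounds summing to at most $\mu=64DT$.
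Hence
\[
 \mathbb E\,2^\xi\le e^\mu,\qquad\Pr\{\xi\ge3\mu\}\le e^{-\mu}.
\]
The column weight of $f$ is at most $1+T+\xi$.
Since $|E|\le\Delta^{O(1)}$, the probability of an abort tends to zero.

Let $\Phi$ consist of the added rows.
If they do not span the cycle space, some vector $\eta$ that is not a cut is orthogonal to all of them.
We may take $\eta$ to have minimum weight $s\ge1$ modulo cuts.
Lemma~\ref{lem:detect} gives $|B(\eta)|\ge s/(32D+1)$.
For a fixed such $\eta$, each of the $T|B(\eta)|$ rows added for an edge of $B(\eta)$ has odd inner product with $\eta$ with conditional probability at least $\theta/2$.
The probability that the process finishes and (c) fails is therefore at most
\[
 \sum_{s\ge1}|E|^s\exp\Bigl\{-\frac{\theta Ts}{2(32D+1)}\Bigr\}\longrightarrow0.
\]
For large $\Delta$, some outcome satisfies (a)--(d).
This proves Lemma~\ref{lem:graph}.\qed

\section{Proof of the bound on residual components}
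\label{app:peeling}
This appendix proves Lemma~\ref{lem:peeling}.
The argument combines density evolution with cluster counting, as used for quantum LDPC codes in~\cite{KovalevPryadko2013}.
The residual set $Q$ is the largest set of erased qubits that no check meets exactly once.
It grows with the erased set, so we may assume that $p=\lambda/L$.

For a qubit $q$ in a check $z$, define increasing events $W_s(q,z)$ recursively.
The event $W_0(q,z)$ says that $q$ is erased.
For $s\ge1$, the event $W_s(q,z)$ says that $q$ is erased and that every check $z'\ne z$ of $q$ contains a qubit $q'\ne q$ satisfying $W_{s-1}(q',z')$.
If the girth exceeds $4s$, this event has probability $x_s$, where
\[
 x_0=p,\qquad x_s=p\bigl(1-(1-x_{s-1})^{L-1}\bigr)^{J-1}.
\]
For fixed $s$, we have $Lx_s\to y_s$ as $L\to\infty$, where $y_0=\lambda$ and $y_s=\lambda(1-e^{-y_{s-1}})^{J-1}$.
The inequalities $y_s\le(\lambda/\lambda_J)y_{s-1}$ and $y_s\le\lambda y_{s-1}^2$ show that $y_s$ tends to zero doubly exponentially.
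Fix $t\ge1$ with
\begin{equation}
 (2eJ\lambda)^{2t+1}(2Jy_{t-1})^{1/2}\le\tfrac12,
 \label{eq:t}
\end{equation}
and then take $L$ so large that $Lx_{t-1}\le2y_{t-1}$.
Note that $2eJ\lambda\ge2$, since $\lambda_J\ge1$.

Measure distances in the adjacency graph on $Q$.
A ball of radius $2t$ has at most $(JL)^{2t}$ qubits.
In a component with at least $m(JL)^{2t}$ qubits, we can therefore choose $m$ \emph{centers} successively, each at distance exactly $2t+1$ from the set of earlier centers.
Join each new center to a nearest earlier one by a shortest path.
The union $S$ of the centers and paths is connected and has at most $(2t+1)m$ qubits.
The paths define a tree on the centers, so we can mark $\lceil m/2\rceil$ centers that are endpoints of at most two paths.

The balls of radius $t$ about the centers are disjoint, and each path lies in the union of the balls about its endpoints.
A marked center $q$ has $J\ge3$ checks, so one of them, say $z$, is not used by the first step of any of its paths.
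No check meets $Q$ exactly once.
Hence $W_{t-1}(q',z)$ holds for some $q'\ne q$ in $z$, as witnessed by erased qubits of $Q$ in the ball about $q$.
Since the girth exceeds $4t$, these witnesses avoid $q$ and the initial segments of its paths.
The witness sets of the marked centers are thus disjoint from each other and from $S$.

Now fix the set $S$ and its marked qubits.
There are at most $JL$ choices of $(q',z)$ for each mark.
The van den Berg--Kesten inequality for disjointly occurring increasing events~\cite{BK1985} bounds the probability of this configuration by
\[
 p^{|S|}(JLx_{t-1})^{\lceil m/2\rceil}\le p^{|S|}(2Jy_{t-1})^{m/2}.
\]
There are at most $n(eJL)^s$ connected sets of $s$ qubits, and at most $2^s$ choices of marks in each.
By~\eqref{eq:t}, the total probability is at most
\[
 n\sum_{s\le(2t+1)m}(2eJ\lambda)^s(2Jy_{t-1})^{m/2}\le2n\,2^{-m}.
\]
Taking $m=\lceil2\log_2n\rceil$ proves Lemma~\ref{lem:peeling}.\qed

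\begin{thebibliography}{99}
\small
\bibitem{Gallager1963} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.
\bibitem{RichardsonUrbanke2008} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}, Cambridge University Press, 2008.
\bibitem{CalderbankShor1996} A.~R. Calderbank and P.~W. Shor, Good quantum error-correcting codes exist, \emph{Phys. Rev. A} 54 (1996), 1098--1105.
\bibitem{Steane1996} A.~Steane, Multiple-particle interference and quantum error correction, \emph{Proc. R. Soc. Lond. A} 452 (1996), 2551--2577.
\bibitem{KasaiUniform2026} K.~Kasai, Vanishing relative distance of uniformly random CSS LDPC codes built from permutation matrices, arXiv:2611.21389, 2026.
\bibitem{ExooJajcay} G.~Exoo and R.~Jajcay, Dynamic cage survey, \emph{Electron. J. Combin.}, DS16.
\bibitem{PanteleevKalachev2022} P.~Panteleev and G.~Kalachev, Asymptotically good quantum and locally testable classical LDPC codes, \emph{Proc. STOC}, 2022.
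\bibitem{LeverrierZemor2022} A.~Leverrier and G.~Z\'emor, Quantum Tanner codes, \emph{Proc. FOCS}, 2022.
\bibitem{HagiwaraImai2007} M.~Hagiwara and H.~Imai, Quantum quasi-cyclic LDPC codes, \emph{Proc. ISIT}, 2007, 806--810.
\bibitem{Fossorier2004} M.~P.~C. Fossorier, Quasi-cyclic low-density parity-check codes from circulant permutation matrices, \emph{IEEE Trans. Inf. Theory} 50 (2004), 1788--1793.
\bibitem{KomotoKasai2025} D.~Komoto and K.~Kasai, Explicit construction of quantum quasi-cyclic low-density parity-check codes with column weight 2 and girth 12, arXiv:2501.13444, 2025.
\bibitem{KasaiGirth16} K.~Kasai, Quantum error correction with girth-16 non-binary LDPC codes via affine permutation construction, \emph{Proc. ISTC}, 2025.
\bibitem{Nourozi2026} V.~Nourozi, R.~Smarandache, and D.~G.~M. Mitchell, High-girth QLDPC codes from circulant and affine permutation matrices, arXiv:2610.19451, 2026.
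\bibitem{Zemor2009} G.~Z\'emor, On Cayley graphs, surface codes, and the limits of homological coding for quantum error correction, \emph{Proc. IWCC}, 2009.
\bibitem{KasaiOrthogonality2026} K.~Kasai, Breaking the orthogonality barrier in quantum LDPC codes, arXiv:2601.08824, 2026.
\bibitem{OkadaKasaiAffine2026} K.~Okada and K.~Kasai, High-girth regular quantum LDPC codes from affine-coset structures, arXiv:2604.20838, 2026.
\bibitem{OkadaKasaiPP2026} K.~Okada and K.~Kasai, Pair-partition constructions for CPM-based quantum LDPC codes, arXiv:2607.14091, 2026.
\bibitem{LeeEtAl2026} J.~Y. Lee, K.~Okada, N.~Maskara, K.~Kasai, and H.~Zhou, Design principles for ultra-high-rate quantum codes, arXiv:2609.30069, 2026.
\bibitem{Guemard2024} V.~Guemard, Lifts of quantum CSS codes, arXiv:2404.16736, 2024.
\bibitem{Agol2013} I.~Agol, The virtual Haken conjecture (with an appendix by I.~Agol, D.~Groves, and J.~Manning), \emph{Doc. Math.} 18 (2013), 1045--1087.
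\bibitem{HaglundWise2008} F.~Haglund and D.~T. Wise, Special cube complexes, \emph{Geom. Funct. Anal.} 17 (2008), 1551--1620.
\bibitem{GuthLubotzky2014} L.~Guth and A.~Lubotzky, Quantum error correcting codes and 4-dimensional arithmetic hyperbolic manifolds, \emph{J. Math. Phys.} 55 (2014), 082202.
\bibitem{Hastings2021} M.~B. Hastings, On quantum weight reduction, arXiv:2102.10030, 2021.
\bibitem{WilliamsonYoder2024} D.~J. Williamson and T.~J. Yoder, Low-overhead fault-tolerant quantum computation by gauging logical operators, arXiv:2410.02213, 2024.
\bibitem{FreedmanHastings2021} M.~Freedman and M.~B. Hastings, Building manifolds from quantum codes, \emph{Geom. Funct. Anal.} 31 (2021), 855--894.
\bibitem{YuanEtAl2026} A.~C. Yuan, A.~Cowtan, Z.~He, T.-C. Lin, and D.~J. Williamson, Parsimonious quantum low-density parity-check code surgery, arXiv:2603.05082, 2026.
\bibitem{BridsonHaefliger1999} M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
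\bibitem{Sageev1995} M.~Sageev, Ends of group pairs and non-positively curved cube complexes, \emph{Proc. London Math. Soc.} 71 (1995), 585--617.
\bibitem{Chepoi2000} V.~Chepoi, Graphs of some CAT(0) complexes, \emph{Adv. Appl. Math.} 24 (2000), 125--179.
\bibitem{RobinsonWormald1994} R.~W. Robinson and N.~C. Wormald, Almost all regular graphs are Hamiltonian, \emph{Random Struct. Algorithms} 5 (1994), 363--374.
\bibitem{Bollobas1988} B.~Bollob\'as, The isoperimetric number of random regular graphs, \emph{European J. Combin.} 9 (1988), 241--244.
\bibitem{Wormald1999} N.~C. Wormald, Models of random regular graphs, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1999, 239--298.
\bibitem{AlonHooryLinial2002} N.~Alon, S.~Hoory, and N.~Linial, The Moore bound for irregular graphs, \emph{Graphs Combin.} 18 (2002), 53--57.
\bibitem{LPS1988} A.~Lubotzky, R.~Phillips, and P.~Sarnak, Ramanujan graphs, \emph{Combinatorica} 8 (1988), 261--277.
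\bibitem{Gromov2010} M.~Gromov, Singularities, expanders and topology of maps, Part~2, \emph{Geom. Funct. Anal.} 20 (2010), 416--526.
\bibitem{KovalevPryadko2013} A.~A. Kovalev and L.~P. Pryadko, Fault tolerance of quantum low-density parity check codes with sublinear distance scaling, \emph{Phys. Rev. A} 87 (2013), 020304.
\bibitem{BK1985} J.~van den Berg and H.~Kesten, Inequalities with applications to percolation and reliability, \emph{J. Appl. Probab.} 22 (1985), 556--569.
\end{thebibliography}
\end{document}
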